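# A Sharp Helly Theorem for the Closedness of Mixed Integer Hulls

Claude

*Autonomous unpublished manuscript*

## Summary

Morán and Dey [1, 2] showed that closedness of integer hulls passes to intersections with a rational lineality space, and that this can fail when there are continuous variables. We determine exactly how much of their result survives.

Consider finitely many closed convex sets in $n$ integer and $d$ continuous variables. We prove that if every intersection of at most $d+1$ of them has a closed mixed integer hull, then every intersection does. The same holds for polyhedrality. For $n\ge2$ the number $d+1$ cannot be lowered. We also characterize the patterns of closed and non-closed hulls that can occur, and realize each one by rational second order conic sets with three integer variables.

For $q$ homogeneous rational Lorentz cone constraints, we decide whether all subsystems have closed hulls in time $f(d)\,q^{d+1}\,\mathrm{size}^{O(1)}$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be made $o(d)$.

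## Notation and Definitions

### Mixed integer hulls

Let $\mathbb M=\mathbb Z^n\times\mathbb R^d$, and let $\pi:\mathbb R^{n+d}\to\mathbb R^n$ be the projection onto the integer variables.

- The *mixed integer hull* of $K$ is $H(K)=\mathrm{conv}(K\cap\mathbb M)$.
- For sets $K_1,\dots,K_q$ and $I\subseteq[q]=\{1,\dots,q\}$, put $K_I=\bigcap_{i\in I}K_i$, with $K_\emptyset=\mathbb R^{n+d}$.
- The Lorentz cone is $\mathbf L^m=\{v\in\mathbb R^m\mid \|(v_1,\dots,v_{m-1})\|\le v_m\}$. A *simple set* has the form $\{w\mid Gw-b\in\mathbf L^m\}$ with $G,b$ rational. It is *homogeneous* if $b=0$.
- We write $\mathrm{rec}\,K$ and $\mathrm{lin}\,K$ for the recession cone and the lineality space. Polyhedra may be empty and may have real data.

### Regular pairs

For $X\subseteq\mathbb R^n$, let $\mathrm{Rat}(X)$ be the smallest rational linear subspace containing $X$. For a convex set $K$ and $w\in K$, define the linear subspace

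$$T_K(w)=\{h\mid w\pm\varepsilon h\in K\text{ for some }\varepsilon>0\}.$$

Clearly $T_{K\cap K'}(w)=T_K(w)\cap T_{K'}(w)$. For a polyhedron, $T_K(w)$ is the kernel of the inequalities that are tight at $w$.

**Definition 1** (Regular pair). *Let $K$ be closed and convex, $p\in K$ and $r\in\mathrm{rec}\,K$. The pair $(p,r)$ is* regular for $K$ *if $\mathrm{Rat}(\pi r)\subseteq\pi\big(T_K(p+r)\big)$.*

Note that $r\in T_K(p+r)$ always holds.

## Preliminary Results

The three propositions below are proved at the start of the section Proofs.

### Half-lines in the hull

**Proposition A.** *Let $K$ be closed and convex, $p\in K$ and $r\in\mathrm{rec}\,K$.*

1. *If $p,\,p+2r\in H(K)$, then $(p,r)$ is regular for $K$.*
2. *If $p\in\mathbb M$ and $(p,r)$ is regular for $K$, then $p+\mathbb R_+r\subseteq H(K)$.*

### A criterion for closedness

**Proposition B.** *Let $K$ be closed and convex with $K\cap\mathbb M\ne\emptyset$, and let $C$ be the closure of $H(K)$. Then $H(K)$ is closed if and only if every $(p,r)\in C\times\mathrm{rec}\,C$ is regular for $K$. If $K$ contains no line, it suffices to check the pairs with $p\in K\cap\mathbb M$.*

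**Remark:** Dey and Morán [3] characterize closedness of pure integer hulls through half-lines issuing from integer points, and Proposition B builds on that idea. Diophantine approximation along half-lines is also used in [4, 5]. What we need is a criterion that treats mixed integer sets with arbitrary lineality spaces and is stated in terms of the subspaces $T_K$.

### Rational images

The next reduction is essentially the first step of the proof of [1, Theorem 1].

**Proposition C.** *Let $E$ be a rational subspace, $\Phi$ a rational linear map, $D\subseteq\Phi(E)$ a convex set, and $K=E\cap\Phi^{-1}(D)$. Put $\Lambda=\Phi(\mathbb M\cap E)$. Then $H(K)=E\cap\Phi^{-1}(\mathrm{conv}(D\cap\Lambda))$. In particular, $H(K)$ is closed if and only if $\mathrm{conv}(D\cap\Lambda)$ is closed.*

We will apply this to the wedge

$$\Omega=\{(a,v)\mid |a|\le\sqrt2\,v\}=\{(a,v)\mid (a,a,2v)\in\mathbf L^3\}.$$

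For every positive integer $g$,

$$\mathrm{conv}\big(\Omega\cap(\mathbb R\times g\mathbb Z)\big)=\Omega,\qquad \mathrm{conv}\big(\Omega\cap(\mathbb Z\times g\mathbb Z)\big)\text{ is not closed}.\tag{1}$$

Indeed, the first hull contains both boundary rays. The second is dense in $\Omega$ but meets those rays only at $0$.

## Main Results

### 1. The Helly number is $d+1$

**Theorem 1.** *Let $K_1,\dots,K_q\subseteq\mathbb R^{n+d}$ be closed convex sets and let $I\subseteq[q]$.*

1. *If $H(K_I)$ is not closed, there is $A\subseteq I$ with $1\le|A|\le d+1$ such that $H(K_J)$ is not closed whenever $A\subseteq J\subseteq I$.*
2. *If $H(K_A)$ is a polyhedron for all $A\subseteq I$ with $1\le |A|\le d+1$, then $H(K_I)$ is a polyhedron.*

*For all $n\ge2$ and $d\ge0$, neither statement holds with $d$ in place of $d+1$, even for homogeneous simple sets.*

**Remark:** For $d=0$, part 1 gives [1, Proposition 3] without its assumption on the lineality space. The bound does not depend on $n$. By contrast, the Helly number for mixed integer *feasibility* is $(d+1)2^n$ [6, 7].

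### 2. There is no other restriction

**Theorem 2.** *Let $d\ge0$ and let $\mathcal N$ be a family of subsets of $[q]$. The following are equivalent.*

1. *For some $n$, there are closed convex sets $K_1,\dots,K_q\subseteq\mathbb R^{n+d}$ with $\mathcal N=\{I\mid H(K_I)\text{ is not closed}\}$.*
2. *Every $I\in\mathcal N$ has a subset $A$ with $1\le|A|\le d+1$ such that $J\in\mathcal N$ whenever $A\subseteq J\subseteq I$.*
3. *Statement 1 holds with $n=3$, and with each $K_i$ defined by finitely many rational linear and $\mathbf L^3$ constraints.*

For example, any one index set of size between $1$ and $d+1$ can be the only one with a non-closed hull. For $d=0$, the index sets with closed hulls can form any union-closed family containing $\emptyset$. So in the pure integer case, the intersection rule of Morán and Dey generates every valid rule of its kind.

### 3. Checking all subsystems

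For pure integer simple sets, [1, Theorem 3] tests the constraints one at a time. This gives a sufficient condition for closedness of the intersection, which is how it is presented in [2]. What the test decides exactly is whether *all* subsystems have closed hulls. We study that question for homogeneous constraints with continuous variables.

Let $R_i=\{w\in\mathbb R^{n+d}\mid G_iw\in\mathbf L^{m_i}\}$ for $i\in[q]$, with $G_i$ rational. Let $\mathrm{size}$ be the total encoding length.

**Theorem 3.** *Consider the problem of deciding whether $H(R_I)$ is closed for every $I\subseteq[q]$.*

1. *It can be solved in time $f(d)\,q^{d+1}\,\mathrm{size}^{O(1)}$ for a computable function $f$.*
2. *It is coNP-hard when $d$ is part of the input. Under ETH, it cannot be solved in time $f(d)\,\mathrm{size}^{o(d)}$ for any $f$. Both lower bounds hold with all $m_i=3$.*

## Proofs

### 0. The preliminary results

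We use Kronecker's theorem in the following form. If $U=\mathrm{Rat}(x)$, then for every $t_0$ the set $\{tx\mid t\ge t_0\}$ is dense in the torus $U/(U\cap\mathbb Z^n)$.

**Lemma 4.** *Let $K$ be closed and convex, $p\in K\cap\mathbb M$ and $r\in\mathrm{rec}\,K$. Let $W$ be a linear subspace with $r\in W$ and $\pi W=\mathrm{Rat}(\pi r)$. Suppose $D=K\cap(p+W)$ has affine hull $p+W$. Then for all $w\in\mathrm{rel.int}\,D$ and $\varepsilon>0$, there are arbitrarily large $t$ and points $w'\in D$ with $\|w'-w\|<\varepsilon$ and $w'+tr\in K\cap\mathbb M$.*

*Proof.* Put $U=\pi W$, and fix a linear map $\sigma:U\to W$ with $\pi\sigma=\mathrm{id}$. We have $\pi w\in\pi p+U$ and $\pi p\in\mathbb Z^n$. By Kronecker's theorem, there are arbitrarily large $t$ and arbitrarily small $e\in U$ with $\pi w+e+t\,\pi r\in\mathbb Z^n$. Take $w'=w+\sigma(e)$. ∎

**Proof of Proposition A.** For part 1, write $p$ and $p+2r$ as convex combinations of points of $K\cap\mathbb M$ with positive weights. Their midpoint $p+r$ is a convex combination of all these points with positive weights. Hence the differences of these points lie in $T_K(p+r)$. The projections of the differences are integer vectors, and their span contains $\pi r$. So $(p,r)$ is regular.

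For part 2, let
$$W=T_K(p+r)\cap\pi^{-1}(\mathrm{Rat}(\pi r)),\qquad D=K\cap(p+W).$$
Regularity gives $\pi W=\mathrm{Rat}(\pi r)$. Also $r\in W$, the affine hull of $D$ is $p+W$, and $p+r\in\mathrm{rel.int}\,D$.

Choose a simplex of dimension $\dim W$ with vertices $w_j\in\mathrm{rel.int}\,D$ and with $p+r$ in its relative interior. Apply Lemma 4 to each vertex, with $\varepsilon$ so small that $p+r=\sum_j\lambda_jw_j'$ is still a convex combination. Then

$$p+\Big(1+\sum_j\lambda_jt_j\Big)r=\sum_j\lambda_j(w_j'+t_jr)\in H(K).$$

The $t_j$ are arbitrarily large and $p\in H(K)$, so the whole half-line lies in $H(K)$. ∎

**Proof of Proposition B.** Necessity follows from Proposition A(1). For sufficiency, put $S=K\cap\mathbb M$ and $L=\mathrm{lin}\,C\subseteq\mathrm{lin}\,K$.

**Step 1: $\pi L$ is rational.** Let $U=\mathrm{Rat}(\pi L)$. The space $L$ is not a countable union of proper subspaces, so some $r\in L$ has $\mathrm{Rat}(\pi r)=U$. Fix $p\in S$, and let $D=K\cap(p+\pi^{-1}U)$ and $W=\mathrm{aff}(D)-p$. Since $(p,r)$ is regular, $\pi W=U$.

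Given $w\in\mathrm{rel.int}\,D$ and $\varepsilon>0$, apply Lemma 4 to $r$ and to $-r$. We obtain points $w'+tr$ and $w''-t'r$ of $S$, with $t,t'>0$ and with $w',w''$ within $\varepsilon$ of $w$. The convex combination of these two points that cancels $r$ is within $\varepsilon$ of $w$. Therefore $D\subseteq C$. As $D+L=D$, it follows that $\mathrm{lin}\,D=L$.

Let $p'$ be an extreme point of the line-free set $D\cap L^\perp$. Then

$$T_K(p')\cap\pi^{-1}U=T_D(p')=L.$$

The pair $(p'-r,r)$ lies in $C\times\mathrm{rec}\,C$, so it is regular. Thus $U\subseteq\pi(T_K(p'))$, which gives $U=\pi L$.

**Step 2: $C\subseteq\mathrm{conv}(S)+\mathrm{rec}\,C$.** By Step 1, the set $\mathbb M+L=(\mathbb Z^n+\pi L)\times\mathbb R^d$ is closed. Hence so is

$$S_0=(S+L)\cap L^\perp=K\cap(\mathbb M+L)\cap L^\perp.$$

This is the orthogonal projection of $S$ onto $L^\perp$. Its closed convex hull is the line-free set $C_0=C\cap L^\perp$.

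Every exposed point of $C_0$ lies in $S_0$. Indeed, an exposing functional has compact sublevel sets on $C_0$, so a minimizing sequence in $S_0$ converges to that point. Extreme points are limits of exposed points, and $C_0=\mathrm{conv}(\mathrm{ext}\,C_0)+\mathrm{rec}\,C_0$ [8, Theorems 18.5 and 18.6]. Hence $C_0\subseteq\mathrm{conv}(S_0)+\mathrm{rec}\,C_0$, and adding $L$ proves the claim.

**Step 3: Conclusion.** Proposition A(2) gives $S+\mathrm{rec}\,C\subseteq H(K)$. By Step 2, $C=H(K)$. If $K$ contains no line, then Step 1 is unnecessary, and only pairs with $p\in S$ were used. ∎

**Proof of Proposition C.** The subspace $E\cap\ker\Phi$ is spanned by integer vectors, and translation by these vectors preserves $K\cap\mathbb M$. So the convex set $H(K)$ is invariant under $E\cap\ker\Phi$. It remains to note that $\Phi(K\cap\mathbb M)=D\cap\Lambda$. ∎

### 1. The Helly number is $d+1$

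**Step 1: Irregularity is caused by at most $d+1$ sets.**

**Lemma 5.** *Suppose $(p,r)\in K_I\times\mathrm{rec}\,K_I$ is not regular for $K_I$. Then there is $A\subseteq I$ with $1\le|A|\le d+1$ such that $(p,r)$ is not regular for any $K_J$ with $A\subseteq J\subseteq I$.*

*Proof.* Choose $x\in\mathrm{Rat}(\pi r)\setminus\pi(T_{K_I}(p+r))$, and set

$$Y_i=\{y\in\mathbb R^d\mid(x,y)\in T_{K_i}(p+r)\}.$$

Each $Y_i$ is an affine subspace, possibly empty, and $\bigcap_{i\in I}Y_i=\emptyset$. Start from $\mathbb R^d$ and repeatedly intersect with some $Y_i$ that does not contain the current set. The dimension drops each time, so we reach the empty set using a set $A$ of at most $d+1$ indices. For $A\subseteq J\subseteq I$ we then have $x\notin\pi(T_{K_J}(p+r))$. ∎

**Step 2: Closedness.** Let $C_J$ denote the closure of $H(K_J)$. If $H(K_I)$ is not closed, Proposition B gives a pair $(p,r)\in C_I\times\mathrm{rec}\,C_I$ that is not regular for $K_I$. Take $A$ from Lemma 5.

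For $A\subseteq J\subseteq I$ we have $C_I\subseteq C_J$, so $(p,r)\in C_J\times\mathrm{rec}\,C_J$. By Proposition B, $H(K_J)$ is not closed. This proves part 1.

**Step 3: Polyhedrality.** We may assume that $I\neq\emptyset$ and $K_I\cap\mathbb M\ne\emptyset$. Let $A$ range over the nonempty subsets of $I$ of size at most $d+1$. Put

$$P_A=H(K_A),\qquad P=\bigcap_AP_A,\qquad Z_i=\mathrm{rec}\,K_i.$$

Then $P$ is a polyhedron and $P\cap\mathbb M=K_I\cap\mathbb M$. We show that $\mathrm{rec}\,P$ is generated by points of $\mathbb M$.

Fix $r\in\mathrm{rec}\,P$ and a set $A$. Let $P'$ be defined by those inequalities of $P_A$ whose normals are orthogonal to $r$. Take $p_0$ in a minimal face of $P'$. For large $t$, the point $p=p_0+tr$ satisfies the other inequalities of $P_A$ strictly, and

$$T_{P_A}(p+r)=\mathrm{lin}\,P'=T_{\mathrm{rec}\,P_A}(r)\subseteq T_{Z_A}(r).$$

Since $H(P_A)=P_A$, the pair $(p,r)$ is regular for $P_A$ by Proposition A(1). Hence $(0,r)$ is regular for $Z_A$.

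This holds for every $A$, so $(0,r)$ is regular for $Z_I$ by Lemma 5. Proposition A(2) now gives $r\in\mathrm{conv}(Z_I\cap\mathbb M)$. Moreover $Z_I\cap\mathbb M\subseteq\mathrm{rec}\,P$, because translation by such a vector maps $K_I\cap\mathbb M$ into itself. So the polyhedral cone $\mathrm{rec}\,P$ is generated by finitely many $g_1,\dots,g_k\in\mathbb M$.

We finish with Meyer's argument [9]. Write $P=Q+\mathrm{rec}\,P$ with $Q$ a polytope, and put $Q'=Q+\sum_j[0,1]g_j$. Then

$$P\cap\mathbb M=(Q'\cap\mathbb M)+\sum_j\mathbb Z_+g_j.$$

The set $Q'\cap\mathbb M$ is a finite union of polytopes. Hence $H(K_I)=H(Q')+\mathrm{rec}\,P$ is a polyhedron. This proves part 2.

**Step 4: Sharpness.**

**Example 1.** With $(u,v)\in\mathbb Z^2$ and $y\in\mathbb R^d$, consider the $d+1$ homogeneous simple sets

$$K_0=\{(u-y_1-\dots-y_d,\ v)\in\Omega\},\qquad K_j=\{y_j=0\}=\{(y_j,0)\in\mathbf L^2\}\quad(j=1,\dots,d).$$

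If $0\notin J$, then $K_J$ is a rational subspace and equals its hull. If $0\in J$, apply Proposition C with $E=K_{J\setminus\{0\}}$ and $\Phi=(u-\sum_jy_j,\,v)$. The image $\Lambda$ is $\mathbb R\times\mathbb Z$ when some index is missing from $J$, and $\mathbb Z^2$ otherwise.

By (1), every proper subfamily has the polyhedral hull $H(K_J)=K_J$, while the hull of the whole family is not closed. For $n>2$, add unconstrained integer variables. This completes the proof of Theorem 1. ∎

### 2. There is no other restriction

Theorem 1 gives (1)⇒(2), and (3)⇒(1) is trivial. Assume (2). If $\mathcal N=\emptyset$, let every $K_i$ be the whole space. Otherwise list the members of $\mathcal N$ as $I_1,\dots,I_N$, with subsets $A_1,\dots,A_N$ as in (2). Then

$$J\in\mathcal N\iff A_\alpha\subseteq J\subseteq I_\alpha\text{ for some }\alpha\in[N].$$

We build sets whose intersections consist, at each integer level $\alpha$, of a translated irrational cone. The apex of this cone will lie in $\mathbb M$ exactly when $A_\alpha\subseteq J\subseteq I_\alpha$.

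**Step 1: Encoding the conditions.** Choose surjections $a_\alpha:\{0,\dots,d\}\to A_\alpha$, and let $\eta=1/(4d+4)$. For $i\in[q]$ and $0\le j\le d$, set

$$\delta_{ij}(\alpha)=\begin{cases}0&\text{if }i=a_\alpha(j),\\-1/2&\text{if }j=0\text{ and }i\notin I_\alpha,\\ \eta&\text{otherwise.}\end{cases}$$

For $J\neq\emptyset$, let $s_J(\alpha)=\sum_{j=0}^d\min_{i\in J}\delta_{ij}(\alpha)$.

- If $J\not\subseteq I_\alpha$, then $s_J(\alpha)\in[-1/2,-1/4]$.
- If $J\subseteq I_\alpha$, then $s_J(\alpha)=\eta\,|\{j\mid a_\alpha(j)\notin J\}|\in[0,1/4]$.

Consequently,

$$s_J(\alpha)\in\mathbb Z\iff A_\alpha\subseteq J\subseteq I_\alpha.\tag{2}$$

**Step 2: The sets.** Let $f_{ij}:[1,N]\to\mathbb R$ interpolate linearly between the values $-\alpha^2+\delta_{ij}(\alpha)$ at $\alpha=1,\dots,N$. The second differences of these values are at most $-2+2\eta+1<0$. So $f_{ij}$ is a minimum of finitely many rational affine functions, and its slope strictly drops at each integer in $(1,N)$.

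With $(z,u,v)\in\mathbb Z^3$ and $y\in\mathbb R^d$, define $K_i$ by

$$1\le z\le N,\qquad y_j\ge-f_{ij}(z)\quad(j=1,\dots,d),\qquad \sqrt2\,|v|+\sum_{j=1}^dy_j\le u+f_{i0}(z).$$

The last condition says that $(v,\,v,\,u-\sum_jy_j+\ell(z))\in\mathbf L^3$ for each affine piece $\ell$ of $f_{i0}$. So $K_i$ has the required form.

Fix $J\neq\emptyset$ and $\alpha\in[N]$. Put $c_j=\min_{i\in J}f_{ij}(\alpha)$ and

$$c(\alpha)=\sum_{j=0}^dc_j=s_J(\alpha)-(d+1)\alpha^2\in\mathbb Q.$$

The slice $z=\alpha$ of $K_J$ is given by

$$y_j\ge-c_j\quad(j=1,\dots,d),\qquad \pm\sqrt2\,v+\sum_{j=1}^dy_j-u\le c_0.\tag{3}$$

The recession cone of $K_J$ is $\{z=0,\ y\ge0,\ \sqrt2|v|+\sum_jy_j\le u\}$, so $K_J$ contains no line.

**Step 3: Analyzing $H(K_J)$.** We have two cases.

**Case 1: $J\in\mathcal N$.** By (2), some $\alpha$ has $c(\alpha)\in\mathbb Z$. Let

$$p=(\alpha,-c(\alpha),0,-c_1,\dots,-c_d),\qquad r=(0,\sqrt2,1,0,\dots,0).$$

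The points $p+(0,\lceil\sqrt2k\rceil,k,0,\dots,0)$, for $k\in\mathbb Z_+$, lie in $K_J\cap\mathbb M$. So $p$ lies in the hull, and $r$ is a recession direction of its closure.

Let $h\in T_{K_J}(p+r)$. We claim that $h_z=0$. This is clear if $\alpha\in\{1,N\}$. Otherwise choose $i\in J$ with $f_{i0}(\alpha)=c_0$. The inequality $\sqrt2v+\sum_jy_j\le u+\ell(z)$ is tight at $p+r$ for two pieces $\ell$ of $f_{i0}$ with different slopes, and the claim follows.

The tight inequalities in (3) now give $h_y=0$ and $h_u=\sqrt2h_v$. So $T_{K_J}(p+r)=\mathbb Rr$, whereas $\mathrm{Rat}(\pi r)$ has dimension two. By Proposition B, $H(K_J)$ is not closed.

**Case 2: $J\notin\mathcal N$.** By (2), no $c(\alpha)$ is an integer. Let $p\in K_J\cap\mathbb M$ lie in the slice $z=\alpha$, and let $r\in\mathrm{rec}\,K_J$. Let $T$ be the subspace defined by $h_z=0$ and by the inequalities of (3) that are tight at $p+r$. Then $r\in T\subseteq T_{K_J}(p+r)$, so $(p,r)$ is regular provided $\pi T$ is rational. We distinguish three subcases.

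- **Case 2a:** Both or neither of the two irrational inequalities in (3) are tight. If both are, they contribute the equations $h_v=0$ and $h_u=\sum_jh_{y_j}$. In either event $T$ is rational, and so is $\pi T$.
- **Case 2b:** Exactly one is tight, and some bound $y_j\ge-c_j$ is slack. We can solve the irrational equation for $h_{y_j}$. So $\pi T$ is the rational plane $\{h_z=0\}$.
- **Case 2c:** Exactly one is tight, and so are all the bounds on $y$. These inequalities are also tight at $p$, since $p+r$ is the midpoint of $p$ and $p+2r$. At $p$ they give $u+c(\alpha)=\pm\sqrt2\,v$. This forces $v=0$ and $c(\alpha)=-u\in\mathbb Z$, so the case cannot occur.

By the last sentence of Proposition B, $H(K_J)$ is closed. Finally, $H(K_\emptyset)$ is closed and $\emptyset\notin\mathcal N$. This proves Theorem 2. ∎

### 3. Checking all subsystems

We use the following published results.

- **One cone** [1, Theorem 1; 2]. Let $V$ be the column space of a rational matrix $G$. Suppose $\dim(\mathbf L^m\cap V)\ge3$, and the columns of the continuous variables have rank at most $\dim V-2$. Then the hull of $\{w\mid Gw\in\mathbf L^m\}$ is not closed.
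- **Bounded dimension.** Consider first-order formulas over $\mathbb R$ with $\ell$-bit integer coefficients, in which the degrees and the numbers of variables and polynomials are at most $k$. Quantifiers can be eliminated in time $f(k)\ell^{O(1)}$ [10]. If such a formula defines a convex set, one can find an integer point in it, or determine that there is none, in time $f(k)\ell^{O(1)}$ [5].

By Theorem 1, it suffices to test the $O(q^{d+1})$ sets $I$ with $1\le|I|\le d+1$. Steps 1–3 test each in time $f(d)\,\mathrm{size}^{O(1)}$.

**Step 1: Bounding the dimension.** Let $V_i$ be the column space of $G_i$, and let $V_i'=\mathrm{span}(\mathbf L^{m_i}\cap V_i)$. As in [1, Lemma 5], let $g$ be the orthogonal projection of the last unit vector onto $V_i$. A vector $v\in V_i$ lies in $\mathbf L^{m_i}$ exactly when $g\cdot v\ge\|v\|/\sqrt2$. So $V_i'$ equals $V_i$, $\mathbb Rg$ or $\{0\}$, according as $\|g\|^2$ is greater than, equal to, or less than $1/2$. In particular, $V_i'$ is rational and computable in polynomial time.

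If some $\dim V_i'>d+2$, then $H(R_i)$ is not closed, and we answer no.

Otherwise, apply Proposition C to $R_I$ with

$$E=\bigcap_{i\in I}G_i^{-1}(V_i'),\qquad\Phi(w)=(G_iw)_{i\in I},\qquad D=\Phi(E)\cap\prod_{i\in I}\mathbf L^{m_i}.$$

Here $\dim\Phi(E)\le(d+1)(d+2)$. Gaussian elimination and the Hermite normal form give, in polynomial time, rational coordinates on $\Phi(E)$ in which $\Lambda=\mathbb Z^{n'}\times\mathbb R^{d'}$. In these coordinates, $D$ is a pointed cone defined by at most $2(d+1)$ inequalities of degree at most two. In Steps 2 and 3, $\pi$ and $H$ refer to $\Lambda$.

**Step 2: Computing the closure of $H(D)$.** We compute $U=\mathrm{span}(\pi(D)\cap\mathbb Z^{n'})$, starting from $U'=\{0\}$. For each vector $a$ in an integer basis of $U'^\perp$ and each sign, search for an integer point in the convex set $\pi(D)\cap\{\pm a\cdot x\ge1\}$. If one is found, add it to the span $U'$ and repeat. After at most $n'$ additions no point is found, and then $U'=U$.

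Let $D'=D\cap\pi^{-1}U$, so that $H(D)\subseteq D'$. Since $\pi(\mathrm{span}\,D')=U$ is rational, the points with rational projection are dense in $D'$. Each such point has a positive integer multiple in $\Lambda$, and so lies in $H(D)$. Hence $D'$ is the closure of $H(D)$.

**Step 3: Testing the extreme rays.** As in [1, Proposition 2], $H(D)=D'$ if and only if every extreme ray of the pointed cone $D'$ contains a nonzero point of $\Lambda$. Equivalently, the set

$$X=\{\pi r\mid r\text{ spans an extreme ray of }D',\ \|\pi r\|_\infty=1\}$$

must be contained in $\mathbb Q^{n'}$.

Each coordinate projection $X_k\subseteq\mathbb R$ of $X$ is defined by a formula whose degrees and numbers of variables and polynomials are bounded in terms of $d$. Eliminate its quantifiers. If $X_k\subseteq\mathbb Q$, then $X_k$ contains no interval, so it consists of rational roots of the nonzero polynomials in the resulting description. These roots can be listed in polynomial time [11]. One more quantifier elimination decides whether $X_k$ is contained in the list. This proves part 1.

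**Step 4: Encoding $k$-SUM.** Given distinct integers $t_1,\dots,t_q$, a target $s$ and $k\ge1$, the $k$-SUM problem asks whether $k$ of the $t_i$ sum to $s$. We use the Vandermonde encoding of this problem, which goes back at least to Khachiyan [12].

Take integer variables $u,v,z_1,\dots,z_k$ and $d=k+1$ continuous variables $y_0,\dots,y_k$. Write

$$y(\tau)=\sum_{l=0}^ky_l\tau^l,\qquad z(\tau)=v+\sum_{l=1}^kz_l\tau^l,\qquad c(y)=y_{k-1}+sy_k.$$

Define $q+1$ homogeneous $\mathbf L^3$ constraints by

$$R_0=\{(u-c(y),v)\in\Omega\},\qquad R_i=\{(y(t_i),z(i),0)\in\mathbf L^3\}=\{y(t_i)=z(i)=0\}\quad(i\in[q]).$$

Subsystems that omit $R_0$ define rational subspaces, so their hulls are closed. Now let $I=\{0\}\cup J$ with $J\subseteq[q]$.

- If $|J|>k$, then both polynomials vanish identically, and $R_I=\{0\}$.
- If $|J|\le k$, apply Proposition C with $E=R_J$ and $\Phi=(u-c(y),v)$. Let $Y_J=\{y\mid y(t_i)=0\text{ for all }i\in J\}$. Then $\Lambda=(\mathbb Z+c(Y_J))\times g\mathbb Z$. Here $g$ is a positive integer, because $\prod_{i\in J}(\tau-i)$ has a nonzero constant term. By (1), $H(R_I)$ is not closed exactly when $c$ vanishes on $Y_J$.

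For $|J|<k$, the space $Y_J$ contains a monic polynomial of degree $k-1$, on which $c=1$. For $|J|=k$, it is spanned by $\prod_{i\in J}(\tau-t_i)$, on which $c=s-\sum_{i\in J}t_i$. So some subsystem has a non-closed hull if and only if the $k$-SUM instance has a solution.

**Step 5: The lower bounds.** The hardness of $k$-SUM is known (see [13]). We include the standard reduction in order to obtain distinct numbers.

Take a Subset Sum instance with positive integers $a_1,\dots,a_m$ and target $s_0$, where $0\le s_0\le\sum_ja_j$. Split the numbers into $k$ groups of size at most $\lceil m/k\rceil$, and put $B=1+k\sum_ja_j$. For each group $l=0,\dots,k-1$ and each distinct subset sum $\sigma$ of that group, create the number $\sigma+B(k+1)^l$. Set

$$s=s_0+B\sum_{l=0}^{k-1}(k+1)^l.$$

The created numbers are distinct. Compare remainders modulo $B$, and then the base $k+1$ digits of the quotients. This shows that $k$ of the numbers sum to $s$ exactly when one comes from each group and the corresponding $\sigma$ sum to $s_0$.

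For $k=m$ the reduction is polynomial, which proves coNP-hardness.

Under ETH, there is $\gamma>0$ such that Subset Sum with $m$ numbers of $O(m)$ bits cannot be solved in time $O(2^{\gamma m})$. This follows from the sparsification lemma [14] and the textbook reduction from 3-SAT. For fixed $k$, our conic system has $d=k+1$ and can be written down in time $2^{m/k}m^{O(1)}$. An $f(d)\,\mathrm{size}^{o(d)}$ algorithm would therefore contradict ETH for a sufficiently large constant $k$. This proves Theorem 3. ∎

**Remark:** The algorithm also gives a sufficient condition for arbitrary right-hand sides. By additionally testing whether $D'=D$, it decides whether $H(R_A)=R_A$ for all $|A|\le d+1$. Suppose this holds, and let $K_i=\{w\mid G_iw-b_i\in\mathbf L^{m_i}\}$ with any real $b_i$. For $p\in K_A$ and $r\in\mathrm{rec}\,K_A=R_A$, we have $T_{K_A}(p+r)\supseteq T_{R_A}(r)$. So $(p,r)$ is regular for $K_A$, by Proposition A(1) applied to $R_A$. Proposition B and Theorem 1 then show that $H(K_I)$ is closed for every $I$.
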